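# Efficiently Learning Probabilistic Decision Lists: Bounded Crossing Number Is Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which families of probabilistic decision lists are learnable in polynomial time under arbitrary distributions. The answer depends on the *crossing number* $A$, which counts how often later outputs of a list surround an earlier one. For binary labels and arbitrary real probabilities, we give a learner running in time $n^{O(A+1)}\mathrm{poly}(1/\varepsilon)$, and we show that statistical query learners need an exponent linear in $A$. Assuming subexponential hardness of LWE, a hereditary family over a finite set of outputs is learnable in polynomial time if and only if its crossing number is bounded. This also identifies exactly the noise matrices under which multiclass decision lists are efficiently learnable.

## 1 Introduction

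A probabilistic decision list is an ordered list of rules of the form "if $\ell_j(x)$ holds, draw the label from $h_j$". The first applicable rule is used. We consider the problem of estimating the conditional label distribution of such a list from random examples, with no assumption on the distribution of $x$.

Deterministic lists are efficiently learnable [Riv87], even under binary random classification noise [Kea98]. Kearns and Schapire [KS94] gave an efficient learner for *converging* lists, whose probabilities approach a fixed value: $|p_1-\omega|\ge|p_2-\omega|\ge\cdots$. Falling rule lists [WR15] are an example. For lists in arbitrary order, polynomially many samples suffice [Yam92], and there is an efficient learner under the uniform distribution [AM91]. These works left the distribution-free computational question unresolved.

A related question arises in multiclass learning. Passing the output of a decision list through a noise matrix gives a probabilistic list whose outputs are the rows of the matrix. The standard remedy is to invert the matrix, which is impossible when it is singular (see the discussion in [DMRT25]).

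Which outputs, in which orders, permit efficient learning? Say that a stretch of rules *surrounds* $h$ if $h$ is a convex combination of those of its outputs that differ from $h$. For binary labels, this means that the stretch contains a larger and a smaller probability. The crossing number of a list is the largest number of disjoint stretches that follow one rule and surround its output. Converging lists have crossing number zero. We show that this parameter governs the complexity of learning.

**Main Contributions.**

1. Binary lists with crossing number $A$ are learnable in time $n^{O(A+1)}\varepsilon^{-O(1)}$, whatever their length and their probabilities. The algorithm extends to any fixed number of labels (Theorem 3.1).
2. For statistical query (SQ) learners with a fixed polynomial dependence on $1/\varepsilon$, the exponent of $n$ must be $\Omega(A)$. This holds with only three distinct probabilities (Theorem 3.3).
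3. Consider any family over a finite set of outputs that is closed under deleting and repeating outputs. It is learnable in polynomial time if and only if its crossing number is bounded (Theorem 4.2). The negative direction is unconditional for SQ learners, and holds for all learners under subexponential LWE.
4. Under the same assumption, multiclass decision lists tolerate a noise matrix if and only if no row is a convex combination of the others (Theorem 5.1). In particular, invertibility is not needed.

### 1.1 Related Work

The closest positive result is that of [KS94]. Our algorithm combines a new weak learner with boosting by splitting and merging level sets. This form of boosting is due to [MM02], and was developed for regression in [Kal04, GHKRS23]. One step of the weak learner separates geometric scales, as in the analysis of Boolean lists with few alternations [Val99]. A list with small crossing number, however, may alternate arbitrarily often.

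The closest negative result is that of [DMRT25], who proved SQ hardness for multiclass linear classifiers with a noise matrix in which one row is a convex combination of the others. We use their idea of assigning that row to a region where several distributions coincide. Their targets are lifted polynomial classifiers, so their result does not cover decision lists. Hardness of agnostic learning, such as [DV21], does not apply either, because our labels follow the model exactly. Subexponential LWE has been used to prove hardness for Massart halfspaces [DKMR22] and for juntas and decision trees [Var26].

Our hard distributions also use several established tools. These are interpolation at squares, as in the dual polynomial for OR [Špa08], the level-by-level amplification behind lower bounds for ODD-MAX-BIT [Bei94, Tha16], and bounded indistinguishability [BIVW16]. We hide symbols as in planted constraint satisfaction [FPV15], with a one-hot encoding as in [DV21].

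## 2 Problem Setup

Fix a finite label set $\mathcal Y$. Constants in asymptotic notation may depend on $|\mathcal Y|$. Let $\Delta\subset\mathbb R^{\mathcal Y}$ be the probability simplex, and identify each label with its basis vector. Norms are Euclidean, so $\Delta$ has diameter $\sqrt2$. A *condition* on $\{0,1\}^n$ is a literal or the constant $1$. There are $\bar n=2n+1$ conditions.

**Definition 2.1 (Probabilistic decision list).** A list is a sequence $(\ell_1,h_1),\dots,(\ell_J,h_J)$ of conditions $\ell_j$ and outputs $h_j\in\Delta$, with $\ell_J\equiv1$. Rule $j$ *fires* on $x$ if $j$ is the first index with $\ell_j(x)=1$, and then $f(x)=h_j$. The *word* of the list is $h_1\cdots h_J$.

**Definition 2.2 (Learning).** A learner receives $\varepsilon\in(0,1]$ and independent examples $(x,y)$, where $x$ has an arbitrary unknown distribution and $y\sim f(x)$. With probability at least $2/3$, it must output $g:\{0,1\}^n\to\Delta$ with
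$$\mathrm{err}(g):=\mathbb E\|g(x)-f(x)\|^2\le\varepsilon .$$
The hypothesis need not be a list. The time bound also applies to evaluating it.

An SQ learner instead submits functions $\phi(x,y)\in[-1,1]$ and receives their expectations up to an additive tolerance. It has *complexity* $T$ if it makes at most $T$ queries, each with tolerance at least $1/T$. Sampling simulates such queries with polynomial overhead [Kea98].

**Definition 2.3 (Crossing number).** An interval $I$ of positions *surrounds* $h$ if
$$h\in\mathrm{conv}\big(\{h_j:j\in I\}\setminus\{h\}\big).$$
The *crossing number* of a word is the largest $A$ such that, for some $i$, there are $A$ disjoint intervals after position $i$ that each surround $h_i$.

With more than two labels, an interval can come close to surrounding a point without doing so. The next parameter measures how close.

**Definition 2.4 (Gap).** The *gap* of a finite set $P\subset\Delta$ is the minimum distance from $0$ to
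$$\mathrm{conv}\{(h'-h)/\|h'-h\|:h'\in S\},$$
over all $h\in P$ and nonempty $S\subseteq P$ with $h\notin\mathrm{conv}(S)$. It is $1$ if there is no such pair. The gap of a list is the gap of its set of outputs.

The gap is always positive. **For binary labels it equals $1$**, since all the normalized vectors coincide. If the gap is at least $\kappa$ and $I$ does not surround an output $h$, then some unit vector $u$ satisfies
$$\langle u,h_j-h\rangle\ge\kappa\|h_j-h\|\qquad\text{for all }j\in I. \tag{1}$$
Indeed, take the direction of the point of the above convex hull that is closest to $0$.

## 3 Lists with Bounded Crossing Number

Theorem 3.1 gives the algorithm. Theorem 3.3 shows that its exponent has the right order.

### 3.1 Bounded crossing number is sufficient for efficient learning

**Theorem 3.1.** *Given $A\ge0$ and $\kappa\in(0,1]$, lists with crossing number at most $A$ and gap at least $\kappa$ are learnable in time*
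$$(\bar n/\kappa)^{O(A+1)}\,\varepsilon^{-O(1)} .$$
*The learner uses only statistical queries and does not need to know the set of outputs. The implied constants depend only on $|\mathcal Y|$.*

For binary labels, this covers all converging lists. It also covers, for example, every concatenation of a constant number of monotone lists.

The main step is to show that, unless $f$ is almost constant, we can find a conjunction that is correlated with the label. Let $\mu=\mathbb Ef$, and define the *advantage* of a Boolean test $T$ by
$$\mathrm{adv}(T)=\|\mathbb E[T(x)(y-\mu)]\|=\|\mathbb E[T(x)(f(x)-\mu)]\|.$$
Candidate tests come from the following procedure, which does not use the labels.

> **Peel$(\rho)$.** Start with $\mathcal C\equiv1$. While some undeleted condition $\ell$ has estimated probability $\Pr[\mathcal C\wedge\ell]\le 3\rho/(4\bar n)$, delete $\ell$ and replace $\mathcal C$ by $\mathcal C\wedge\neg\ell$. Finally, return the tests $\ell$ and $\mathcal C\wedge\ell$ for every condition $\ell$.

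**Lemma 3.2.** *Let $f$ have crossing number at most $A$ and gap at least $\kappa$, and suppose that $\mathbb E\|f-\mu\|^2\ge v>0$. Set*
$$\lambda=\frac{\kappa}{4\bar n},\qquad \rho=\frac{v\lambda^{2A+1}}8,\qquad \gamma=\frac{\rho^2}{2\bar n}.$$
*If its estimates are accurate to $\rho/(4\bar n)$, then Peel$(\rho)$ returns a test with advantage at least $\gamma$.*

*Proof.* Let $i$ be the first index with $\|h_i-\mu\|\le\rho$, and let $i=J+1$ if there is none. Let $E$ be the event that a rule before $i$ fires.

*Case $\Pr[E]>\rho$.* Each deletion removes probability at most $\rho/\bar n$, so at the end $\Pr[\neg\mathcal C]\le\rho$. If all of $\ell_1,\dots,\ell_{i-1}$ had been deleted, $E$ would imply $\neg\mathcal C$, which is impossible.

Hence the first rule $j$ with an undeleted condition has $j<i$. On $\mathcal C\wedge\ell_j$ we have $f=h_j$. This event has probability at least $\rho/(2\bar n)$, because $\ell_j$ was not deleted. Since $\|h_j-\mu\|>\rho$, its advantage is at least $\gamma$.

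*Case $\Pr[E]\le\rho$.* Since $\rho<1$, we have $i\le J$. Put $h=h_i$. From left to right, cut the positions after $i$ into maximal intervals $I_1,\dots,I_B$ that do not surround $h$. By maximality, each of $I_1\cup I_2,\ I_3\cup I_4,\dots$ surrounds $h$. Thus $B\le2A+1$.

Define
$$s_b=\mathbb E\big[\|f-h\|\cdot\mathbf 1\{\text{a rule in }I_1\cup\dots\cup I_b\text{ fires}\}\big],\qquad s_0=0 .$$
We have $\mathbb E\|f-h\|^2\ge v$ and $\|f-h\|\le\sqrt2$. Therefore
$$s_B\ge v/\sqrt2-\sqrt2\rho\ge v/2 .$$
Let $b\ge1$ be the least index with $s_b\ge(v/2)\lambda^{B-b}$. Then $s_{b-1}\le\lambda s_b\le s_b/2$. At most $\bar n$ rules can ever fire, so some $j\in I_b$ has
$$\Pr[\text{rule }j\text{ fires}]\cdot\|h_j-h\|\ge s_b/(2\bar n).$$

Let $u$ satisfy (1) for $I_b$. When $\ell_j(x)=1$, no rule after $j$ fires. Every rule in $I_b$ contributes nonnegatively in direction $u$, and rule $i$ contributes zero. Hence
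$$\langle u,\mathbb E[\ell_j(f-h)]\rangle\ \ge\ \frac{\kappa s_b}{2\bar n}-s_{b-1}-\sqrt2\rho\ \ge\ \lambda s_b-\sqrt2\rho\ \ge\ (4-\sqrt2)\rho .$$
The last step uses $\lambda s_b\ge(v/2)\lambda^B\ge4\rho$. Replacing $h$ by $\mu$ loses at most $\rho$. Thus $\mathrm{adv}(\ell_j)\ge\rho\ge\gamma$. ∎

The lemma holds under every distribution, so we can apply it on each level set of a hypothesis.

*Proof of Theorem 3.1.* Take $\rho$ and $\gamma$ from Lemma 3.2 with $v=\varepsilon/4$. Put $\epsilon_1=\varepsilon\gamma^2/64$ and $\delta=\sqrt{\epsilon_1}/5$. Let $\mathcal G$ be a $\delta$-net of $\Delta$ of size $\delta^{-O(1)}$. Call a set *heavy* if its probability is at least $\nu=\epsilon_1/(8|\mathcal G|)$.

Use queries whose tolerance is a small constant times $\nu\delta$. These estimate probabilities, means and advantages conditional on any heavy set to within $\delta$. Note that $\delta\le\gamma/4\le\rho/(4\bar n)$. Estimates on other sets may be arbitrary.

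Start with a constant $g\in\mathcal G$, and repeat the following $\lceil2/\epsilon_1\rceil$ times.

1. Run Peel$(\rho)$ conditionally on each level set of $g$. Split that set by the returned test with the largest estimated conditional advantage.
2. On each resulting piece, let $g'$ be the point of $\mathcal G$ closest to the estimated mean label. Replace $g$ by $g'$.

For a partition $\Pi$, write $V(\Pi)=\mathbb E\|f-\mathbb E[f\mid\Pi]\|^2$. Let $\Pi$ be the partition into level sets of $g$, and let $\Pi'$ be its refinement from step 1. Then $V(\Pi')\le V(\Pi)\le\mathrm{err}(g)$.

On each heavy piece, $g'$ is within $3\delta$ of the true mean. The other pieces have total probability at most $2|\mathcal G|\nu$. Thus
$$\mathrm{err}(g')\le V(\Pi')+9\delta^2+4|\mathcal G|\nu\le V(\Pi')+\epsilon_1 .$$
If $V(\Pi)\le\varepsilon/2$, this is at most $\varepsilon$.

Suppose that $V(\Pi)>\varepsilon/2$. Conditional variances are at most $1$, so the level sets with variance at least $\varepsilon/4$ have total probability at least $\varepsilon/4$. The heavy ones among them have total probability at least $\varepsilon/8$. On each of these, Lemma 3.2 shows that the selected test has advantage at least $\gamma-2\delta\ge\gamma/2$. Splitting by $T$ reduces the conditional variance by at least $\mathrm{adv}(T)^2/\Pr[T]\ge\mathrm{adv}(T)^2$. Therefore
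$$V(\Pi')\le V(\Pi)-\varepsilon\gamma^2/32=V(\Pi)-2\epsilon_1 .$$

In both cases, $\mathrm{err}(g')\le\max\{\varepsilon,\mathrm{err}(g)-\epsilon_1\}$. The initial error is at most $2$, so the final error is at most $\varepsilon$.

The hypothesis is evaluated by checking one conjunction per round. The running time, number of queries and inverse tolerance are polynomial in $n$ and $1/\epsilon_1$, which gives the stated bound. ∎

### 3.2 An exponent linear in the crossing number is necessary for statistical queries

Fix distinct outputs $\pi_0,\pi_1,\dots,\pi_m\in\Delta$ and a probability vector $\beta$ with
$$\pi_0=\sum_{i=1}^m\beta_i\pi_i. \tag{2}$$
For binary labels, any three distinct probabilities will do, with $m=2$. Constants below may depend on these outputs.

**Theorem 3.3.** *Consider lists with outputs in $\{\pi_0,\dots,\pi_m\}$.*

*(a) Let $A\ge0$ and $b\ge1$ be integers, and let $a\ge0$. If the lists with crossing number at most $A$ have an SQ learner of complexity $O(n^a\varepsilon^{-b})$, then*
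$$a\ge\frac18\Big\lfloor\frac{A}{2mb}\Big\rfloor .$$

*(b) Without a bound on the crossing number, SQ complexity $n^{\Omega(\log n/\log\log n)}$ is necessary for infinitely many $n$ and some $\varepsilon=n^{-O(1)}$.*

*Both statements hold already for words consisting of copies of $\pi_0$ followed by a word over $\{\pi_1,\dots,\pi_m\}$.*

The proof uses three lemmas. The first constructs distributions that look identical on few coordinates, although their largest entry tells them apart. Call $0,\dots,mL$ *levels*. Define their classes by $\mathrm{cl}(0)=1$ and $\mathrm{cl}(sm+i)=i$ for $i\in[m]$.

**Lemma 3.4.** *Let $k,L\ge1$ and $C\ge8m$ be integers, and let $w=Ck^2$. There are distributions $\mu_1,\dots,\mu_m$ on $\{0,\dots,mL\}^w$ with the same marginals on every $k$ coordinates, such that*
$$\Pr_{r\sim\mu_i}\big[\mathrm{cl}(\max_jr_j)\ne i\big]\le(4m/C)^L .$$

*Proof.* Take the nodes $x_0=1$ and $x_i=Ci^2$ for $i\in[k]$. Lagrange interpolation gives $p(0)=\sum_i\lambda_ip(x_i)$ for every polynomial $p$ of degree at most $k$. Here $\lambda_0=\prod_{j\le k}Cj^2/(Cj^2-1)>0$, and for $i\ge1$,
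$$|\lambda_i|=\frac1{Ci^2-1}\prod_{j\in[k]\setminus\{i\}}\frac{j^2}{|j^2-i^2|}=\frac{1}{Ci^2-1}\cdot\frac{2\,(k!)^2}{(k-i)!\,(k+i)!}\le\frac2{(C-1)i^2}.$$
Thus $\theta:=\sum_{\lambda_i<0}|\lambda_i|\le4/(C-1)$, and $(m-1)\theta\le4m/C$.

Write $\tau\equiv\tau'$ if two measures have the same marginals on every $k$ coordinates. Let $O_{j,x}$ overwrite a uniformly random set of $x$ coordinates with level $j$. The probability that this set meets $k$ given coordinates in a given subset is a polynomial in $x$ of degree at most $k$. Since $O_{j,0}$ is the identity, interpolation gives
$$\tau\equiv O_j^+\tau-O_j^-\tau,\qquad\text{where } O_j^{\pm}=\sum_{i:\ \pm\lambda_i>0}|\lambda_i|\,O_{j,x_i}. \tag{3}$$

Let $\tau_{0,i}$ be the point mass $\delta_0$ at the zero string, and define
$$\tau_{s+1,i}=\sum_{i'\ne i}O^-_{sm+i'}\tau_{s,i'},\qquad \nu_i=\tau_{L,i}+\sum_{s=0}^{L-1}O^+_{sm+i}\tau_{s,i}.$$
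By induction, $\tau_{s,i}$ is nonnegative, has mass $((m-1)\theta)^s$, and uses only levels up to $sm$. Every node $x_i$ is at least $1$, so every string in the support of $O^+_{sm+i}\tau_{s,i}$ has maximum $sm+i$. Hence only $\tau_{L,i}$ can contribute strings of the wrong class to $\nu_i$.

Put $\sigma_s=\sum_{i'}O^-_{sm+i'}\tau_{s,i'}$. By (3),
$$O^+_{sm+i}\tau_{s,i}\equiv\tau_{s,i}+\sigma_s-\tau_{s+1,i}.$$
Summing over $s$ gives $\nu_i\equiv\delta_0+\sum_{s<L}\sigma_s$, which does not depend on $i$. In particular, the $\nu_i$ have a common mass of at least $1$. Normalizing them proves the lemma. ∎

The common marginals of the $\mu_i$ could still reveal the list to a learner. We hide them by adding examples whose output is $\pi_0$.

Let $q$ be prime and let $W=v+w$. Write $z\in\mathbb Z_q^W$ as $(t,r)\in\mathbb Z_q^v\times\mathbb Z_q^w$. Given a map $\mathrm{lev}:\mathbb Z_q\to\{0,\dots,mL\}$, define
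$$\mathrm{dec}(t,r)=\begin{cases}0,&t\ne0,\\ \mathrm{cl}(\max_j\mathrm{lev}(r_j)),&t=0.\end{cases}$$

**Definition 3.5 (Encoding).** Distributions $\Lambda_1,\dots,\Lambda_m$ on $\mathbb Z_q^W$ form an *$(\alpha,\eta)$-encoding* if they agree pointwise on $\{t\ne0\}$ and, for every $i$,
$$\Lambda_i(t=0)=\alpha,\qquad \Lambda_i(t=0,\ \mathrm{dec}\ne i)\le\eta .$$

Given an encoding, a finite set $\mathcal I$ and a *key* $K:[W]\times\mathcal I\to\mathbb Z_q$, define a distribution $D_K$ of examples as follows.

1. Draw $i\sim\beta$. Then independently draw $y\sim\pi_i$, $z\sim\Lambda_i$ and a uniform $\mathbf a\in\mathcal I^W$.
2. Put $\sigma_j=z_j+K(j,a_j)$.
3. Let $x$ have $n=W|\mathcal I|q$ variables, indexed by $[W]\times\mathcal I\times\mathbb Z_q$. Exactly the variables $(j,a_j,\sigma_j)$ equal $1$.

Let $D_0$ be the distribution in which $(\mathbf a,\sigma)$ is uniform and $y\sim\pi_0$ is independent of it. Put
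$$\varepsilon_\alpha=\frac\alpha2\min_{i\ge1}\|\pi_i-\pi_0\|^2,\qquad \phi_g(x,y)=\frac{\|y-\pi_0\|^2-\|y-g(x)\|^2}2\in[-1,1].$$

**Lemma 3.6.** *For every key $K$, the distribution $D_K$ is within total variation distance $\eta$ of a distribution $D_K'$ labeled by a list $f_K$. This list has crossing number at most $mL$, and its word has the form stated in Theorem 3.3. Moreover:*

- *$\mathbb E_{D_0}\phi_g\le0$ for every hypothesis $g$;*
- *$\mathbb E_{D_K'}\phi_g\ge\varepsilon_\alpha/2$ whenever $\mathrm{err}(g)\le\varepsilon_\alpha$ under $D_K'$.*

*Proof.* Give the variable $(j,a,\sigma)$ the hidden symbol $\sigma-K(j,a)$. The list $f_K$ first tests the variables with $j\le v$ and nonzero hidden symbol, with output $\pi_0$. It then tests the variables with $j>v$ in decreasing order of the level $e$ of their hidden symbol, with output $\pi_{\mathrm{cl}(e)}$. Its default output is $\pi_1$. On the generated examples, $f_K(x)=\pi_{\mathrm{dec}(z)}$.

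The output changes at most $mL$ times along the list. Each surrounding interval contains a change, so the crossing number is at most $mL$.

Obtain $D_K'$ from $D_K$ by redrawing $y$ from $f_K(x)$. Given $x$ with $t\ne0$, the index $i$ still has distribution $\beta$, so $y\sim\pi_0$ already, by (2). The labels can therefore be coupled to agree unless $t=0$ and $\mathrm{dec}(z)\ne i$. This event has probability at most $\eta$.

Finally, $2\mathbb E_{D_0}\phi_g=-\mathbb E\|g-\pi_0\|^2$, while
$$2\mathbb E_{D_K'}\phi_g=\mathbb E\|f_K-\pi_0\|^2-\mathrm{err}(g)\ge2\varepsilon_\alpha-\mathrm{err}(g).\qquad∎$$

**Lemma 3.7.** *Suppose that each $\Lambda_i$ is uniform on every $k$ coordinates, and let $M=|\mathcal I|$. For any query $\phi$ and a uniformly random key,*
$$\mathbb E_K\big(\mathbb E_{D_K}\phi-\mathbb E_{D_0}\phi\big)^2\le M^{-k}.$$

*Proof.* By (2), both distributions are mixtures over $i\sim\beta$ with $y\sim\pi_i$. By convexity, it suffices to treat a fixed $i$. Let $\omega=\exp(2\pi\sqrt{-1}/q)$ and expand
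$$\mathbb E_{y\sim\pi_i}\phi((\mathbf a,\sigma),y)=\sum_{\xi\in\mathbb Z_q^W}c_\xi(\mathbf a)\,\omega^{\langle\xi,\sigma\rangle}.$$
The difference of expectations is
$$\sum_{\xi\ne0}\mathbb E_{\Lambda_i}\big[\omega^{\langle\xi,z\rangle}\big]\cdot\mathbb E_{\mathbf a}\big[c_\xi(\mathbf a)\,\omega^{\sum_j\xi_jK(j,a_j)}\big].$$
The first factor has modulus at most $1$. It vanishes unless the support $S$ of $\xi$ has more than $k$ elements. Distinct pairs $(\xi,\mathbf a_S)$ give orthogonal characters of $K$. By Jensen's inequality and Parseval's identity, the second moment is at most
$$\sum_{\xi:\,|S|>k}M^{-2|S|}\sum_{\mathbf a_S}\big|\mathbb E[c_\xi\mid\mathbf a_S]\big|^2\le M^{-k}\,\mathbb E_{\mathbf a}\sum_\xi|c_\xi(\mathbf a)|^2\le M^{-k}.\qquad∎$$

*Proof of Theorem 3.3.* Take the $\mu_i$ from Lemma 3.4 and set $v=k$. Choose a prime $q$ with $\max(W,mL)<q\le2\max(W,mL)$. Let $\mathrm{lev}$ be the identity on $\{0,\dots,mL\}$ and zero elsewhere.

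Let $\Lambda_1$ be the law of $(0,r)+(R(1),\dots,R(W))$, where $r\sim\mu_1$ and $R$ is a uniformly random polynomial of degree less than $k$ over $\mathbb Z_q$. This law is uniform on every $k$ coordinates. We have $t=0$ exactly when $R=0$, so its restriction to $\{t=0\}$ is $q^{-k}\delta_0\otimes\mu_1$. Consequently,
$$\Lambda_i=\Lambda_1+q^{-k}\,\delta_0\otimes(\mu_i-\mu_1)$$
is a probability distribution, and it too is uniform on every $k$ coordinates. These distributions form an encoding with $\alpha=q^{-k}$ and $\eta=(4m/C)^L$.

We claim that no learner of complexity $T$ achieves error $\varepsilon_\alpha$ on every $D_K'$ if
$$2/\varepsilon_\alpha<T\le\min\big\{(M^k/16)^{1/3},\ 1/(4\eta)\big\}. \tag{4}$$
Run the learner with exact answers from $D_0$, and let $g$ be its output. This run is independent of a random key $K$. Apply Lemma 3.7 and Chebyshev's inequality to its queries and to $\phi_g$. With probability at least $1-4T^2(T+1)M^{-k}\ge1/2$, all these functions have expectations under $D_K$ and $D_0$ that differ by at most $1/(2T)$.

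Their expectations under $D_K'$ and $D_0$ then differ by at most $1/T$. Thus the answers are valid for $D_K'$, and $\mathbb E_{D_K'}\phi_g\le1/T<\varepsilon_\alpha/2$. By Lemma 3.6, the learner has failed. For some fixed key, it therefore fails with probability at least $1/2$ against the oracle that returns the $D_0$ answer whenever that answer is valid. This proves the claim.

For (a), let $k=\lfloor A/(2mb)\rfloor$, which we may assume is positive. Put $L=2bk$ and $M=C^{6b}$, and let $C\to\infty$. The crossing number is at most $mL\le A$. Also, $n=O(C^{8b})$ and $\varepsilon_\alpha=\Theta(C^{-k})$. The learner thus has complexity $O(C^{8ab+bk})$, while the upper limit in (4) is $\Theta(C^{2bk})$. If $a<k/8$, we can choose $T$ satisfying (4) that bounds its complexity, a contradiction.

For (b), put $C=8m$, $k=\lfloor\log M/\log\log M\rfloor$ and $L=k\lceil\log_2M\rceil$, and let $M\to\infty$. Then $q=O(\log^2M)$, $n=M^{1+o(1)}$ and $\varepsilon_\alpha=M^{-O(1)}$. The upper limit in (4) is $M^{\Omega(k)}$. ∎

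## 4 Lists with Unbounded Crossing Number

We now remove the restriction to statistical queries. Fix a finite set $P\subset\Delta$ with rational coordinates. A family $\mathcal L$ of words over $P$ is *hereditary* if it is closed under deleting a letter and under repeating a letter in place. Examples are all words, all monotone words and all converging words.

Let $N$ be a security parameter and let $q$ be the least prime above $N^3$. An LWE sample [Reg09] with secret $s\in\mathbb Z_q^N$ is a pair $(U,\langle U,s\rangle+e)$. Here $U\in\mathbb Z_q^N$ is uniform, and the integer $e$ has probability proportional to $\exp(-\pi e^2/(C_0^2N))$, for a sufficiently large constant $C_0$.

**Assumption 4.1.** No algorithm using $2^{O(N^{0.9})}$ time and samples distinguishes LWE samples with a uniform secret from uniform samples with constant advantage.

This is a special case of the assumption used in [DKMR22].

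**Theorem 4.2.** *Let $\mathcal L$ be hereditary, and consider the lists whose words lie in $\mathcal L$.*

*(a) If the crossing numbers of the words in $\mathcal L$ are bounded, these lists are learnable in time $\mathrm{poly}(n,1/\varepsilon)$.*

*(b) Otherwise, they have no SQ learner of polynomial complexity. Under Assumption 4.1, they have no polynomial-time learner at all.*

For the last claim, we need an encoding whose examples can be generated from LWE samples without knowing the key. Lemma 4.3 describes a class of distributions that can be generated in this way. Lemma 4.4 builds an encoding from them.

Throughout, $N$ is large and the outputs satisfy (2). Set
$$k=\lceil N^{1/4}\rceil,\quad d=\lceil N/k\rceil,\quad L=N,\quad w=8mk^2,\quad v=kw .$$
Then $W=v+w=O(N^{3/4})$, and $W<q$.

Let $\chi$ be the noise distribution conditioned on $|e|\le N$. Conditioning changes one sample by $2^{-\Omega(N)}$ in total variation. Pad $s$ with zeros, and each $U$ with uniform coordinates, so that $s=(s^{(0)},\dots,s^{(k-1)})$ has $k$ blocks in $\mathbb Z_q^d$. We use $\mathcal I=\mathbb Z_q^d$ and the key
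$$K_s(j,a)=\Big\langle a,\sum_{l=0}^{k-1}j^ls^{(l)}\Big\rangle .$$

All densities below are relative to the uniform distribution. Call a distribution on $\mathbb Z_q^W$ *basic* if its density is
$$\prod_{p=1}^{u}q\,\chi\big(\langle\xi^p,z\rangle-c_p\big), \tag{5}$$
where each $\xi^p$ has at least $k$ nonzero coordinates outside the supports of $\xi^1,\dots,\xi^{p-1}$. These vectors are linearly independent, so (5) is a probability density. We call the pairs $(\xi^p,c_p)$ its *constraints*.

**Lemma 4.3.** *Given a basic distribution and $u$ samples, one can generate $(\mathbf a,\sigma)$ in polynomial time with the following properties.*

- *If the samples are LWE samples with secret $s$ and noise $\chi$, then $\mathbf a$ is uniform. The vector $z=(\sigma_j-K_s(j,a_j))_j$ is independent of $\mathbf a$ and has density (5).*
- *If the samples are uniform, then $(\mathbf a,\sigma)$ is uniform.*

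*Proof.* Define $\Phi_\xi(\mathbf a)=(\sum_j\xi_jj^la_j)_{0\le l<k}$, so that
$$\langle\Phi_\xi(\mathbf a),s\rangle=\sum_j\xi_jK_s(j,a_j).$$
The linear map $\mathbf a\mapsto(\Phi_{\xi^p}(\mathbf a))_{p\le u}$ is onto. To see this, satisfy the equations in order. For each $p$, the $k$ fresh coordinates give an invertible Vandermonde system and do not affect earlier equations.

Given samples $(U_p,V_p)$, choose $\mathbf a$ uniformly subject to $\Phi_{\xi^p}(\mathbf a)=U_p$ for all $p$. Choose $\sigma$ uniformly subject to $\langle\xi^p,\sigma\rangle=V_p+c_p$ for all $p$.

In the LWE case, $\mathbf a$ is uniform and independent of the errors $e_p$. Given $\mathbf a$ and the errors, $z$ is uniform subject to $\langle\xi^p,z\rangle=c_p+e_p$. This gives (5). In the uniform case, the $V_p$ are uniform and independent of $\mathbf a$, and hence so is $\sigma$. ∎

**Lemma 4.4.** *There is an $(\alpha,2^{-N})$-encoding with $\alpha\ge q^{-2W}/9$ in which every $\Lambda_i$ is a mixture of basic distributions. The mixture component can be sampled to within total variation distance $2^{-N}$ in time $q^{O(W)}$.*

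*Proof.* We first obtain the correct behavior on $\{t=0\}$. We then cancel the dependence on $i$ everywhere else.

*Correct decoding.* Take the $\mu_i$ from Lemma 3.4 with $C=8m$, and put $\Gamma=2N+1$. The sets $\Gamma j+[-N,N]$, for $0\le j\le mL$, are disjoint in $\mathbb Z_q$. Let $\mathrm{lev}$ equal $j$ on the $j$-th set and zero elsewhere. Index $t$ by $[w]\times[k]$, and define
$$G_i(t,r)=\mathbb E_{r^0\sim\mu_i}\prod_{j=1}^wq\,\chi\Big(r_j+\sum_{l=1}^kt_{j,l}-\Gamma r_j^0\Big).$$
This is a mixture of basic densities, because the constraints have disjoint supports of size $k+1$.

Under $G_i$, the vector $t$ is uniform and independent of $r^0$. When $t=0$, we have $\mathrm{lev}(r_j)=r_j^0$ for every $j$. Hence, given $t=0$, decoding returns $i$ with probability at least $1-2^{-N}$.

For any fixed $t$, the law of $k$ coordinates of $r$ depends only on the corresponding marginal of $\mu_i$. Therefore:

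> $(\ast)$ For each $t$, the function $r\mapsto G_i(t,r)-G_1(t,r)$ has no nonzero Fourier coefficient with support of size at most $k$.

*A density that vanishes only at $t=0$.* Let $\zeta$ be uniform in $(\mathbb Z_q\setminus\{0\})^v$, and set
$$Q(t)=\mathbb E_\zeta\ q\,\chi\big(\langle\zeta,t\rangle-\lfloor q/2\rfloor\big).$$
This is a mixture of basic densities, and $Q(0)=0$.

For $t\ne0$, the inner product $\langle\zeta,t\rangle$ is zero with probability at most $1/(q-1)$. Its law is invariant under multiplication by nonzero scalars. So each nonzero value has probability at least $(q-2)/(q-1)^2\ge1/(2q)$, and $Q(t)\ge1/2$.

*Cancellation.* Let $\varrho=q^{-W}/9$. Define $F_i(0,r)=0$ and
$$F_i(t,r)=-\frac{\varrho}{1-\varrho}\cdot\frac{G_i(t,r)-G_1(t,r)}{Q(t)}\qquad(t\ne0).$$
Under the uniform measure, $\mathbb E|F_i|\le4\varrho/(1-\varrho)\le q^{-W}/2$. Hence its Fourier coefficients satisfy $\sum_\xi|\widehat F_i(\xi)|\le1/2$. By $(\ast)$, every $\xi$ with $\widehat F_i(\xi)\ne0$ has more than $k$ nonzero coordinates in its $r$-part.

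Let $\Lambda_i$ have density
$$\varrho\,G_i+(1-\varrho)\,Q\,(1+F_i).$$
For $t\ne0$, this equals $\varrho G_1+(1-\varrho)Q$, which does not depend on $i$. For $t=0$, it equals $\varrho G_i$. This gives the required encoding with $\alpha=\varrho q^{-v}$, once we show that $Q(1+F_i)$ is a mixture of basic densities.

Since $F_i$ is real, we can write
$$F_i(z)=\sum_\xi|\widehat F_i(\xi)|\cos\big(2\pi\langle\xi,z\rangle/q+\vartheta_\xi\big).$$
Let $\gamma_0=\mathbb E_{e\sim\chi}\cos(2\pi e/q)$, which is at least $1/2$. Choose a component as follows.

1. Draw $\zeta$, and take $((\zeta,0),\lfloor q/2\rfloor)$ as the first constraint.
2. Select at most one vector $\xi$, choosing each with probability $|\widehat F_i(\xi)|/\gamma_0$. These probabilities sum to at most $1$.
3. If $\xi$ is selected, add the constraint $(\xi,c)$, where $c\in\mathbb Z_q$ has probability $(1+\cos(2\pi c/q+\vartheta_\xi))/q$.

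The component is basic, because the first constraint involves only $t$. By the symmetry of $\chi$,
$$\mathbb E_c\ q\,\chi(\langle\xi,z\rangle-c)=1+\gamma_0\cos\big(2\pi\langle\xi,z\rangle/q+\vartheta_\xi\big).$$
The mixture therefore has density exactly $Q(1+F_i)$.

All the tables involved have size $q^{O(W)}$ and are given by explicit formulas. The probability of selecting $(\xi,c)$ equals
$$\frac{|\widehat F_i(\xi)|+\mathrm{Re}\big(\widehat F_i(\xi)\omega^c\big)}{q\gamma_0},$$
where $\omega=\exp(2\pi\sqrt{-1}/q)$. The denominators $Q(t)$ and $\gamma_0$ are at least $1/2$. Thus arithmetic with $\mathrm{poly}(N)$ bits achieves the stated accuracy. ∎

*Proof of Theorem 4.2.* The finite set $P$ has positive gap, so (a) follows from Theorem 3.1.

For (b), suppose that the crossing numbers are unbounded. There are only finitely many choices of a letter and a set of letters. Hence there are outputs $\pi_0,\dots,\pi_m\in P$ satisfying (2), with $\beta$ rational, that have the following property. For every $A$, some word of $\mathcal L$ contains $\pi_0$ followed by $A$ disjoint intervals, each of which contains all of $\pi_1,\dots,\pi_m$.

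Keep this $\pi_0$ and one chosen letter from each interval, and then repeat $\pi_0$. By heredity, $\mathcal L$ contains every word consisting of copies of $\pi_0$ followed by a word over $\{\pi_1,\dots,\pi_m\}$. The SQ claim now follows from Theorem 3.3(b).

Suppose that there is a polynomial-time learner. Use the encoding of Lemma 4.4. To generate an example, draw $i\sim\beta$ and $y\sim\pi_i$, choose a basic component of $\Lambda_i$, and apply Lemma 4.3 to fresh samples.

- With uniform samples, $(\mathbf a,\sigma)$ is uniform whatever the component, so the example follows $D_0$.
- With LWE samples, the example is within total variation distance $2^{-\Omega(N)}$ of $D'_{K_s}$, by Lemma 3.6. The word of its target lies in $\mathcal L$.

Run the learner with accuracy $\varepsilon_\alpha$, enforcing its time bounds. Estimate $\mathbb E\phi_g$ for its output $g$ from $O(\varepsilon_\alpha^{-2})$ fresh examples, to within $\varepsilon_\alpha/8$ with probability $0.95$. Answer "LWE" if the estimate exceeds $\varepsilon_\alpha/4$.

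The number of variables $n=Wq^{d+1}$, the value $1/\varepsilon_\alpha$ and the cost of generating an example are all $2^{O(N^{3/4}\log N)}$. So are the total time and the number of samples. The accumulated total variation error is therefore $o(1)$.

By Lemma 3.6, the test accepts LWE samples with probability at least $0.6$ and uniform samples with probability at most $0.05+o(1)$. This contradicts Assumption 4.1. ∎

## 5 Random Classification Noise

Let $H$ be a fixed rational stochastic matrix, indexed by $\mathcal Y\times\mathcal Y$, with
$$\sigma_H=\min_{i\ne j}(H_{ii}-H_{ij})>0 .$$
The target $c$ is a decision list with values in $\mathcal Y$, and the observed label is drawn from the row $H_{c(x)}$. The goal is classification error at most $\mathrm{OPT}+\varepsilon$, where $\mathrm{OPT}=\Pr[c(x)\ne y]$.

**Theorem 5.1.** *If no row of $H$ is a convex combination of the other rows, this problem is solvable in polynomial time. Otherwise, it has no SQ algorithm of polynomial complexity and, under Assumption 4.1, no polynomial-time algorithm.*

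*Proof.* The rows are distinct because $\sigma_H>0$. We first show that the problem is polynomially equivalent to learning $f=H_c$.

Wherever $\arg\max g(x)\ne c(x)$, we have $\|g(x)-f(x)\|\ge\sigma_H/2$. Thus $\arg\max g$ has excess error at most $4\,\mathrm{err}(g)/\sigma_H^2$. Conversely, a classifier $\hat c$ with excess error $\varepsilon$ differs from $c$ with probability at most $\varepsilon/\sigma_H$. Hence $\mathrm{err}(H_{\hat c})\le2\varepsilon/\sigma_H$.

Now apply Theorem 4.2 to the family of all words over the rows. If no row lies in the convex hull of the others, every word has crossing number zero. Otherwise the crossing numbers are unbounded. ∎

For example, let the rows be the four cyclic shifts of $(\tfrac12,\tfrac14,0,\tfrac14)$. Then $H_1+H_3=H_2+H_4$, so $H$ is singular. Each row uniquely maximizes one coordinate, so decision lists remain efficiently learnable under this noise.

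## 6 Conclusion

Bounded crossing number suffices for learning probabilistic decision lists in polynomial time. For hereditary families over finite output sets it is also necessary, unconditionally for SQ learners and under subexponential LWE in general.

Two refinements remain open. Our learner outputs a branching program, and we do not know whether a list can be found within the same time bound. Also, the tight exponent for fixed $A$ is proved only in the SQ model, since the LWE reduction uses polylogarithmically many crossings.

## References

[AM91] W. Aiello and M. Mihail. Learning the Fourier spectrum of probabilistic lists and trees. SODA, 1991.

[Bei94] R. Beigel. Perceptrons, PP, and the polynomial hierarchy. *Computational Complexity*, 1994.

[BIVW16] A. Bogdanov, Y. Ishai, E. Viola and C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. CRYPTO, 2016.

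[DKMR22] I. Diakonikolas, D. Kane, P. Manurangsi and L. Ren. Cryptographic hardness of learning halfspaces with Massart noise. arXiv:2207.14266, 2022.

[DMRT25] I. Diakonikolas, M. Ma, L. Ren and C. Tzamos. Statistical query hardness of multiclass linear classification with random classification noise. arXiv:2502.11413, 2025.

[DV21] A. Daniely and G. Vardi. From local pseudorandom generators to hardness of learning. COLT, 2021.

[FPV15] V. Feldman, W. Perkins and S. Vempala. On the complexity of random satisfiability problems with planted solutions. STOC, 2015.

[GHKRS23] I. Globus-Harris, D. Harrison, M. Kearns, A. Roth and J. Sorrell. Multicalibration as boosting for regression. ICML, 2023.

[Kal04] A. Kalai. Learning monotonic linear functions. COLT, 2004.

[Kea98] M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 1998.

[KS94] M. Kearns and R. Schapire. Efficient distribution-free learning of probabilistic concepts. *Journal of Computer and System Sciences*, 1994.

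[MM02] Y. Mansour and D. McAllester. Boosting using branching programs. *Journal of Computer and System Sciences*, 2002.

[Reg09] O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *Journal of the ACM*, 2009.

[Riv87] R. Rivest. Learning decision lists. *Machine Learning*, 1987.

[Špa08] R. Špalek. A dual polynomial for OR. Preprint, 2008.

[Tha16] J. Thaler. Lower bounds for the approximate degree of block-composed functions. ICALP, 2016.

[Val99] L. Valiant. Projection learning. *Machine Learning*, 1999.

[Var26] G. Vardi. Hardness of learning juntas and decision trees from subexponential LWE. arXiv:2611.41514, 2026.

[WR15] F. Wang and C. Rudin. Falling rule lists. AISTATS, 2015.

[Yam92] K. Yamanishi. A learning criterion for stochastic rules. *Machine Learning*, 1992.
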